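# The CP Compressibility of a Convolutional Layer Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor-based generalization bounds measure a convolutional layer by the number of CP components needed to approximate its kernel. We ask whether this number can be estimated from the weights. Published hardness results for tensor rank do not decide the question. They concern exact decompositions of tensors with three growing dimensions, whereas a kernel has a fixed number of taps and is only compressed approximately.

We prove a PCP-type theorem for this setting. With three taps, it is NP-hard to distinguish kernels that have exactly $R$ bounded components from kernels at constant relative distance from every layer with $(1+\delta)R$ components and comparable total amplitude. If SAT requires randomized exponential time, the restriction on amplitudes can be dropped. Under that assumption, neither the rank nor the border rank of three-slice tensors has a polynomial-time approximation scheme. With two taps the gap problem is easy.

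## 1 Introduction

Compression offers an explanation of generalization: a large network should generalize if a small one imitates it (Arora et al., 2018). Li, Sun, Su, Suzuki and Huang (2020) made this concrete for CNNs. They write each kernel in CP form, discard the small components, and bound the test error of the result by the number of parameters that remain.

Their bound depends on the decomposition used. A network trained in CP form comes with one. For an ordinary CNN they run alternating least squares, and they observe slowly decaying amplitudes. This has two possible explanations: the kernel is incompressible, or the algorithm has missed its short decomposition. We show that, in the worst case, no efficient algorithm can tell these apart.

**Definition 1.1 (Compressibility).** A kernel with $K$ taps is a tensor $M\in\mathbb R^{N\times N'\times K}$, with $N$ output and $N'$ input channels. A *CP layer* of width $R$ is a sum
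$$M'=\sum_{r=1}^R\lambda_r\,a_r\otimes b_r\otimes c_r$$
with unit vectors $a_r,b_r,c_r$. Its *amplitudes* are the $|\lambda_r|$ and its *mass* is $\sum_r|\lambda_r|$. Let $R_\varepsilon(M;T)$ be the least width of a CP layer of mass at most $T$ with $\|M-M'\|_F\le\varepsilon\|M\|_F$. Put $R_\varepsilon(M)=R_\varepsilon(M;\infty)$.

*Remark.* A $3\times3$ convolution has $K=9$. The tensor rank is $R_0(M)$, and the border rank is $\lim_{\varepsilon\downarrow0}R_\varepsilon(M)$. Up to Fourier normalization and a factor $\sqrt K$, the mass is the tensorization factor of Li et al.

**Summary of Contributions**

1. **Constant gaps in both width and error.** For every $K\ge3$, compressibility is NP-hard to approximate. The algorithm may use a constant fraction of extra components, make a constant relative error, and exceed the mass by any prescribed constant factor.
2. **Arbitrary amplitudes.** Under a standard subexponential-time assumption, constant gaps persist even against decompositions whose components diverge.
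3. **A sharp threshold in kernel size.** Three is the least number of taps for which these statements hold.

## 2 Related Works

**Hardness of tensor rank.** Exact rank is NP-hard (Håstad, 1990; Hillar and Lim, 2013) and is equivalent to solving polynomial equations (Shitov, 2016; Schaefer and Štefankovič, 2018). Hardness within a small constant factor was shown by Song et al. (2019), Bläser et al. (2018) and Swernofsky (2018). In these rank reductions all three dimensions grow, and the conclusion concerns exact decompositions. Our theorem fixes one dimension at three and also excludes approximate decompositions. The distinction matters because tensors of high rank can be limits of tensors of lower rank (de Silva and Lim, 2008).

**Tensors with few slices.** Several problems become easy in this regime. These include rank with two slices (Ja'Ja', 1979), and the spectral and nuclear norms with any fixed number of slices (Hu et al., 2022). Koiran (2024) solves the related commuting extension problem for generic solvable inputs in a range of sizes.

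**Origins of the techniques.** Lifting a span of rank-one matrices to higher degree is the dual form of a test from border apolarity (Buczyńska and Buczyński, 2021; Conner et al., 2023). We need a version that is stable under constant perturbations. Our absorbers are in the spirit of Schönhage's (1981) construction. Applying property (T) to the projector onto a subspace is due to Lubotzky and Zelmanov (2008). Lemma A.2 is a variant of the scaling arguments of King (1994) and Bennett et al. (2008).

## 3 Notations and Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $P_V$ for the orthogonal projector onto $V$. The tap space is $U=\mathbb R^3$, and $\mathrm{Sym}^k\subset U^{\otimes k}$ is the space of symmetric tensors.

If $B$ is the input channel space, each output channel has a *filter* in $B\otimes U$. We view $M$ as the matrix whose columns are its filters. Thus $R_0(M)\le R$ exactly when the filters lie in the span of $R$ rank-one elements of $B\otimes U$.

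A hypergraph has an even number $n$ of vertices, $m$ nonempty edges of size at most $d$ (repetitions allowed), and degrees at most $\Delta$. Let $e(X)$ count the edges inside a vertex set $X$, and put $e^*=\max_{|X|=n/2}e(X)$. The letters $c,C$ denote positive constants depending only on $d$.

We use three published results.

**Fact 3.1 (Property (T); Bekka et al., 2008, §§1.4, 1.7).** The group $\mathrm{SL}_3(\mathbb F_2[x])$ has property (T). It is generated by the set $\Sigma$ of twelve elementary matrices with off-diagonal entry $1$ or $x$, which are involutions. Hence there is $\kappa>0$ such that, in every orthogonal representation,
$$\tfrac14\sum_{\gamma\in\Sigma}\|v-\gamma v\|^2\ge\kappa\,\mathrm{dist}(v,\text{fixed vectors})^2 .$$

**Fact 3.2 (Feige, 1998).** Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs five times. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most a $1-\gamma_0$ fraction of the clauses.

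**Fact 3.3 (Quasi-random PCP, weakened; Khot, 2006).** For every $\beta>0$ there are an integer $d$ and a randomized reduction from SAT instances of size $n_0$, running in time $2^{O(n_0^\beta)}$, to hypergraphs with $\Delta\le dm/n$. With high probability, satisfiable instances give $e^*\ge\frac32 2^{-d}m$ and unsatisfiable instances give $e^*\le\frac54 2^{-d}m$.

Here the vertices are the proof positions and the edges are the query sets. The degree bound holds because each query is uniformly distributed.

## 4 Kernels with Three Taps: Compressibility and Hardness

### 4.1 Construction of the Kernel

Fix $d\ge2$ and put $L=\lceil 28d/\kappa\rceil$. For an integer $D\ge4$, let
$$p=\dim\mathrm{Sym}^D=\tbinom{D+2}2,\qquad h=p-1-12L,\qquad \mu=\lceil 3(p+D)/4\rceil .$$
Since $p$ is quadratic in $D$, we can fix $D$ so that
$$p\ge 24L+3,\qquad h\ge\mu+1+72d. \tag{1}$$
Fix $g_1,\dots,g_p\in\mathbb Z^3$ such that the $g_j^{\otimes D}$ form a basis of $\mathrm{Sym}^D$.

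The construction takes a hypergraph, a target $t\le m$, and parameters $s,\sigma,W$ described below. It runs in time polynomial in $s$ and the size of $W$.

**Blocks.** Choose $\ell\ge2$ with $2^\ell\ge2\ell n$. There are then $n$ distinct irreducible polynomials of degree $\ell$ over $\mathbb F_2$. Give vertex $i$ a *block*, namely the projective plane over the $i$th quotient field. It has $s=4^\ell+2^\ell+1$ points.

Let $Q=\mathbb R^{q}$, with $q=ns$, be the space of functions on the disjoint union of the blocks. Each $\gamma\in\Sigma$ acts on $Q$ by permuting every block. Let $P_X$ project onto the blocks of a vertex set $X$.

**Subspaces.** We define $V_1,\dots,V_p\subseteq Q$ and call the index $j$ a *slot*.

- Set $V_1=V_2=Q$.
- Among $V_3,\dots,V_{p-1}$, include $L$ copies of each of the two eigenspaces of each $\gamma\in\Sigma$. Set the others equal to $Q$.
- Choose a positive integer $\sigma\le s/\Delta$. For every edge take $\sigma$ sets, each containing one point from the block of each vertex of that edge. Make all $\sigma m$ sets disjoint. Their indicators span $V_p$.

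Each $V_j$ has an orthogonal basis $\mathcal B_j$ of coordinate vectors, sums or differences of two coordinate vectors, or these indicators. We use the coordinate basis when $V_j=Q$. For $j<p$ each basis vector lies in one block, and
$$\sum_{j<p}P_{V_j}=hI_Q. \tag{2}$$

**Base filters.** Create a *plain* input channel $e_{j,f}$ for every $j$ and $f\in\mathcal B_j$. Extend $f\mapsto e_{1,f}$ linearly to $Q$. The base filters are
$$\psi_{j,f}=e_{j,f}\otimes g_j-e_{1,f}\otimes g_1\qquad(j\ge2,\ f\in\mathcal B_j).$$
There are $N_0=(h-1)q+\sigma m$ of them.

**Absorbers.** Identify $U$ with the sum-zero hyperplane in $\mathbb R^4$ by appending a coordinate. Let $\delta_{ij}$ be the $i$th minus the $j$th unit vector of $\mathbb R^4$. Put
$$(u_1,u_2,u_3)=(\delta_{34},\delta_{42},\delta_{23}),\quad (v_1,v_2,v_3)=(\delta_{12},\delta_{13},\delta_{14}),\quad (u_{l+3},v_{l+3})=(v_l,u_l).$$
Expansion gives $\sum_{l=1}^6u_l\otimes v_l=0$. This is the only relation among the six terms, since their symmetric parts span two dimensions and their antisymmetric parts span three.

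Let $w=(h-1)q/2+\sigma(m-t)$. Take a rational $w\times N_0$ matrix $W$ with $\|W\|\le2$. Its $a$th row defines a combination $x_a$ of base filters. Since $v_1,v_2,v_3$ is a basis of $\mathbb Z^3$, we can write $x_a=\sum_{l\le3}x_{a,l}\otimes v_l$. Put $x_{a,l}=0$ for $l>3$.

For each $a\le w$, create three new input channels. They form a copy of $U$, containing copies $u_{a,l}$ of the $u_l$. Define
$$z_{a,l}=(u_{a,l}+x_{a,l})\otimes v_l,\qquad\text{so that}\qquad\sum_{l=1}^6z_{a,l}=x_a. \tag{3}$$
Thus adding one rank-one element to $z_{a,1},\dots,z_{a,5}$ brings $x_a$ into their span.

**The kernel.** The filters of $M$ are the base filters and the $z_{a,l}$ with $l\le5$. The number of filters and the target width are
$$N=N_0+5w,\qquad R=hq/2+\sigma t+6w=N+q/2. \tag{4}$$
Both lie between $q$ and $Cq$, because $\sigma m\le q$.

### 4.2 Characterizing the Compressibility of the Kernel

**Lemma 4.1 (Conditioning).** The $N$ singular values of $M$ lie in $[c,C]$.

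Suppose $|X|=n/2$ and we have selected $t$ edges inside $X$. Call $\psi_{j,f}$ *covered* if $j<p$ and $f$ lies in a block of $X$, or if $j=p$ and $f$ belongs to a selected edge. Exactly $w$ base filters are uncovered.

**Lemma 4.2 (Dense sets give compressions).** If the columns of $W$ indexed by the uncovered filters form an invertible matrix, then $R_0(M)\le R$.

**Lemma 4.3 (Compressions give dense sets).** Let $M'$ have width at most $R+k$, where $0\le k\le q/2$ is an integer. Suppose $\|M-M'\|_F\le\varepsilon\|M\|_F$. Then there are a vertex set $X$ and $\rho\ge0$ with
$$2\rho\le\sigma\,(e(X)-t)+C(k+\varepsilon^2q+n),\qquad \big|s|X|-q/2\big|\le\rho+k. \tag{5}$$

*Remark.* Lemma 4.3 assumes nothing about the amplitudes of $M'$, and its constants do not depend on the size of the kernel.

### 4.3 Hardness of Approximation

**Theorem 4.4 (Main Theorem).** Fix $K\ge3$. The input is a rational kernel $M$ with $K$ taps and an integer $R$.

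**(a)** There are absolute constants $c_0,\Lambda_0>0$ such that, for every $\Lambda\ge\Lambda_0$ and $\delta=\varepsilon^2=c_0/\Lambda^2$, it is NP-hard to distinguish these two cases:

- $M$ equals a CP layer of width $R$ whose amplitudes are at most $\Lambda_0$.
- $R_\varepsilon(M;\Lambda R)>(1+\delta)R$.

**(b)** For every $\beta>0$ there is $\delta>0$ such that no randomized polynomial-time algorithm distinguishes
$$R_0(M)\le R\qquad\text{from}\qquad R_\delta(M)>(1+\delta)R,$$
unless SAT instances of size $n_0$ can be solved in randomized time $2^{O(n_0^\beta)}$.

**(c)** For every $\beta>0$, the problem in (b) is NP-hard with $\delta=R^{-\beta}$.

**Analysis of Theorem 4.4.** A proposed compression can be checked efficiently, so the theorem also applies to finding one. The optimal error at width $R$ is zero in the first case. Hence, under the assumption in (b), no polynomial-time algorithm has any finite approximation ratio for the error, even with $\delta R$ extra components.

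After a change of constants, the theorem also holds in the operator norm of the convolution. Every filter has norm at most this operator norm, so $\|M-M'\|_F\le\sqrt N\|M-M'\|_{\rm op}$. Lemma 4.1 gives $\|M\|_{\rm op}\le C$ and $\|M\|_F\ge c\sqrt N$.

The tensor noise bound of Li et al. dominates the operator norm of the discarded components, up to normalization. So, under the same assumption, the least parameter count achievable with a given noise bound has no approximation scheme.

**Proof sketch of Theorem 4.4.** Modulo the filters of $M$, the components of a compression approximately span a space $E$ of dimension about $q/2$. Lift each component $b\otimes c$ to $b\otimes c^{\otimes(D+1)}$. The lifts of independent components remain independent, so $E$ must support many of them.

A dimension of $E$ inside $Q$ supports about $p$ lifts, whereas one outside $Q$ supports at most about $3p/4$. This pushes $E$ into $Q$. The eigenspace slots make $E$ nearly invariant, so property (T) makes it nearly a sum of blocks. The remaining lifts must come from edges inside those blocks. For (a), bounded mass also forces the blocks to include a literal of almost every variable. Complete proofs are in the Supplementary Material.

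### 4.4 Two Taps Are Easy

The following standard argument shows that $K\ge3$ is needed. Let $K=2$. Project both channel modes onto their top $R$ singular directions (De Lathauwer et al., 2000). Each projection alone loses at most the infimum error at width $R$, so together they lose at most $\sqrt2$ times that error.

The result is a pair $(A_1,A_2)$ of $R\times R$ matrices. After an arbitrarily small perturbation, $A_1$ is invertible and $A_2A_1^{-1}$ is similar to a companion matrix. Changing the last column of that matrix gives it eigenvalues $1,\dots,R$. This change costs one component, and diagonalization supplies the other $R$. So width $R+1$ achieves ratio $\sqrt2$, up to arbitrarily small additive error.

## 5 Conclusion and Discussion

A kernel can be small in spatial extent, well conditioned and exactly representable at width $R$, while every efficient algorithm fails to approximate it at nearly that width. The factors stored by a network trained in CP form therefore cannot in general be replaced by equally good ones computed from its dense weights. This gives a complexity-theoretic reason for the design of Li et al.

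The theorem concerns worst-case kernels and does not assert that training produces them. Its constants are small, and it does not affect generalization bounds stated up to constant factors. We have not determined the best approximation factor for $K=9$.

The proof of (b) uses an assumption stronger than $\mathrm P\ne\mathrm{NP}$. By (12) below, any NP-hard gap $t-e^*\ge cn\Delta$ would give NP-hardness in (b). A recent preprint on densest subgraphs (arXiv:2612.14509) studies gaps of this kind. We do not rely on it.

# Supplementary Material

Appendix A collects three tools. Appendix B proves the lemmas of Section 4.2. Appendix C proves the main theorem.

## A Common Definitions and Propositions

### A.1 Almost Invariant Operators

For an operator $A$ on $Q$, put $\Gamma(A)=\frac14\sum_{\gamma\in\Sigma}\|A-\gamma A\gamma\|_F^2$. Let $\mathcal A$ be the span of the block projectors $P_{\{i\}}$.

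**Lemma A.1.** If $0\preceq A\preceq I$, then $\mathrm{dist}_F(A,\mathcal A)^2\le\Gamma(A)/\kappa+n$.

*Proof.* The group acts 2-transitively on each block. By the Chinese remainder theorem, applied to elementary matrices, it acts transitively on the product of any two different blocks.

Let $H$ be the rank-$n$ projector onto functions that are constant on each block. By the transitivity statements, the operators commuting with the group are spanned by the $P_{\{i\}}(I-H)$ and the operators of the form $HTH$. The projection of $A$ onto this space is
$$A'=\sum_iy_iP_{\{i\}}(I-H)+HAH,\qquad y_i\in[0,1].$$
Fact 3.1, applied to conjugation, gives $\|A-A'\|_F^2\le\Gamma(A)/\kappa$. The operator $A'-\sum_iy_iP_{\{i\}}$ has rank at most $n$ and norm at most $1$. It is orthogonal to $A-A'$, and the claim follows. ∎

### A.2 Balancing

**Lemma A.2.** Let $A_1,\dots,A_p:G\to V$ be linear maps of finite-dimensional spaces such that
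$$\dim\{F:A_jF\in E\text{ for all }j\}\le\mu\dim E\quad\text{for every subspace }E\subseteq V. \tag{6}$$
Let $Y\subseteq V^p$ be the image of $(A_j)_j$. For some inner product on $V$, the diagonal blocks of $P_Y$ satisfy $\sum_j(P_Y)_{jj}\preceq(\mu+1)I$.

*Proof.* Start with arbitrary inner products. For $T\succ0$ put $\Phi(T)=\sum_jA_j^\top TA_j$. This is positive definite by (6) with $E=0$. Consider
$$f(T)=\log\det\Phi(T)-(\mu+1)\log\det T+\operatorname{tr}T.$$
Let $x_1\le x_2\le\cdots$ be the eigenvalues of $T$, and let $E_i$ be spanned by the first $i$ eigenvectors. Then $\Phi(T)\succeq x_{i+1}\Phi(I-P_{E_i})$.

By (6), the last operator has nullity at most $\mu i$. By compactness of the Grassmannian, its eigenvalues beyond the first $\mu i$ exceed a constant $c'>0$ independent of $T$. Thus the $a$th smallest eigenvalue of $\Phi(T)$ is at least $c'x_{\lceil a/\mu\rceil}$. This index exists because $\dim G\le\mu\dim V$. Consequently
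$$f(T)\ge-C'+\sum_i\big[\mu\min(0,\log x_i)-(\mu+1)\log x_i+x_i\big].$$
Each summand is bounded below and diverges as $x_i\to0$ or $x_i\to\infty$. So $f$ has a minimizer, at which
$$\sum_jA_j\Phi(T)^{-1}A_j^\top=(\mu+1)T^{-1}-I.$$
Conjugating by $T^{1/2}$ proves the claim for the inner product defined by $T$. ∎

### A.3 Lifts

Define $\partial_j:\mathrm{Sym}^{D+1}\to U$ by $F=\sum_j\partial_jF\otimes g_j^{\otimes D}$. Then $\partial_j(v^{\otimes(D+1)})=\varphi_j(v)v$, where the $\varphi_j$ form a basis of the degree-$D$ forms. Here $\varphi_j(g_i)$ is $1$ if $i=j$ and $0$ otherwise.

On $B\otimes\mathrm{Sym}^{D+1}$, let $\partial_j$ act on the second factor. The *lift* of $b\otimes v$ is $b\otimes v^{\otimes(D+1)}$.

Let $\ell_1,\dots,\ell_4$ be the coordinates on $U\subset\mathbb R^4$. Define $\pi:U\otimes U\to\mathbb R^4$ by $\pi(u\otimes v)=(\ell_i(u)\ell_i(v))_i$. It kills each $u_l\otimes v_l$.

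**Lemma A.3.** Each family below has the stated common kernel and satisfies (6) on any complement of that kernel.

1. The maps $\mathrm{Sym}^{D+1}\to U/\mathbb Rg_i$ induced by the $\partial_j$. The common kernel is $\mathbb Rg_i^{\otimes(D+1)}$.
2. The maps $\pi\partial_j:U\otimes\mathrm{Sym}^{D+1}\to\mathbb R^4$. The lifts of the six $u_l\otimes v_l$ form a basis of the common kernel.

*Proof.* Let $k=\dim E$. Note that $\dim\mathrm{Sym}^{D+1}=p+D+2$ and $p\ge3D$.

(1) All $\partial_jF$ lie in a subspace of $U$ exactly when $F$ is a symmetric tensor over that subspace. For $k=0,1,2$, the solution space modulo $g_i^{\otimes(D+1)}$ therefore has dimension $0$, $D+1$ and $p+D+1$. Each is at most $\mu k$.

(2) Identify functionals on $U\otimes\mathrm{Sym}^{D+1}$ with forms of bidegree $(1,D+1)$ in $(u,v)$. The conditions $\pi\partial_jF\in E$ are the forms
$$\sum_i\ell_i(u)\ell_i(v)f_i(v),$$
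where $f$ is an $E^\perp$-valued form of degree $D$. The only relation among the $\ell_i$ is that their sum is zero. So this expression vanishes exactly when the four products $\ell_if_i$ coincide. Equivalently, $f_i=g\prod_{i'\ne i}\ell_{i'}$ for a form $g$ of degree $D-3$.

The four triple products are linearly independent, as one sees by restricting to each plane $\ell_i=0$. So for $k\ge1$, the requirement that $f$ take values in $E^\perp$ forces $g=0$. The solution space then has dimension
$$3(p+D+2)-(4-k)p=6+(k-1)p+3D.$$
This is at most $6+\mu k$ for $k=1$ and $k=4$, hence for all $1\le k\le4$.

For $k=0$ the dimension is $3(p+D+2)-4p+\binom{D-1}2=6$. The six lifts lie in this space. They are independent because the $v_l$ are pairwise nonparallel and $D+1\ge5$. ∎

## B Complete Proofs of the Compressibility Lemmas

### B.1 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Each $\mathcal B_j$ is orthogonal, with norms in $[1,\sqrt d]$, and $\|W\|\le2$. Hence $\|M\|\le C$. Split a coefficient vector as $(\xi,\xi')$, for base and absorber filters respectively.

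Any five of the $u_l\otimes v_l$ are independent. Looking at the absorber channels therefore gives $\|\xi'\|\le C\|M(\xi,\xi')\|$. Looking at the plain channels with $j\ge2$ gives
$$\|\xi\|\le\|M(\xi,0)\|\le\|M(\xi,\xi')\|+C\|\xi'\|.\qquad∎$$

*Proof of Lemma 4.2.* Take the following rank-one elements:

- $e_{j,f}\otimes g_j$ for each covered filter;
- $e_{1,f}\otimes g_1$ for the $q/2$ coordinates in the blocks of $X$;
- all $6w$ elements $z_{a,l}$.

There are $R$ in total. Their span contains the covered filters, the absorber filters and, by (3), every $x_a$. Invertibility gives the uncovered filters. ∎

### B.2 Passing to the Quotient

Let $S$ be the span of the filters of $M$, and let $B_0$ be the span of the plain channels. We construct a bounded map $\Pi$ that kills $S$.

**Extension rule.** Fix functionals $\alpha_1,\alpha_2,\alpha_3$ on $U\otimes U$ such that, for $l'\le5$, the value $\alpha_l(u_{l'}\otimes v_{l'})$ is $1$ if $l=l'$ and $0$ otherwise. Suppose a linear map $T$ on $B_0\otimes U$ kills every $x_a$. Extend it to the channels of absorber $a$ by
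$$T(y)=-\sum_{l\le3}\alpha_l(y)\,T(x_{a,l}\otimes v_l).$$
The extension has norm at most $C\|T\|$, since $\|W\|\le2$. It kills $z_{a,l}$ for $l\le5$ by definition, and for $l=6$ by (3).

**The quotient map.** Give each plain channel $e_{j,f}$ a private copy of $U/\mathbb Rg_j$, and each absorber a private copy of $\mathbb R^4$. Use the inner products from Lemmas A.2 and A.3. There are only $p+1$ types, so all resulting constants depend only on $d$. Let $Q_*$ be the orthogonal sum of these copies, and put $\bar Q=Q\oplus Q_*$.

For a small $\eta\in(0,1)$, define on $B_0\otimes U$ the map
$$e_{j,f}\otimes v\ \longmapsto\ \eta^2\frac{\langle v,g_j\rangle}{\|g_j\|^2}f+\eta\,[v],$$
where $[v]$ is the class of $v$ in the private copy. This kills the base filters. Extend it by the rule above, and add the map $\pi$ from each absorber to its private $\mathbb R^4$. The result is $\Pi:B\otimes U\to\bar Q$, with $\Pi S=0$ and $\|\Pi\|\le C$. Put
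$$\Psi=(\Pi\partial_j)_{j\le p}:B\otimes\mathrm{Sym}^{D+1}\to\bar Q^p.$$
For an operator $T$ on $\bar Q$, write $\hat T$ for its action on each of the $p$ slots.

**The form of $\Psi$.** Let $\mathcal K$ be the span of the lifts of all $z_{a,l}$. It has dimension $6w$ and is killed by $\Psi$. Every $F$ decomposes uniquely as $F_{\mathcal K}+F_0+F_1+F_2$, where $F_{\mathcal K}\in\mathcal K$ and:

- $F_0$ is a combination of the $e_{j,f}\otimes g_j^{\otimes(D+1)}$;
- $F_1$ is in their orthogonal complement within $B_0\otimes\mathrm{Sym}^{D+1}$;
- $F_2$ is supported on the absorber channels and is orthogonal to the kernels in Lemma A.3(2).

The map $\Psi$ sends $e_{j,f}\otimes g_j^{\otimes(D+1)}$ to $\eta^2f$ in slot $j$. Hence $y_0:=\Psi F_0$ lies in $Y_0:=V_1\oplus\dots\oplus V_p$.

Let $\Psi_1$ and $\Psi_2$ be the direct sums of the maps in parts (1) and (2) of Lemma A.3. Let $Y_*\subseteq Q_*^p$ be the sum of their images, and put $y_*=\eta\Psi_1F_1+\Psi_2F_2$. With constants independent of $\eta$,
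$$\|y_*\|\ge c(\eta\|F_1\|+\|F_2\|),\qquad \|\Psi(F_1+F_2)-y_*\|\le C(\eta^2\|F_1\|+\eta\|F_2\|).$$
We can therefore fix a constant $\eta$ such that
$$\Psi F=y_0+y_*+Jy_*\quad\text{for a linear map } J\text{ with }\|J\|^2\le\frac1{8p}. \tag{7}$$
With $\eta$ fixed, we have
$$\|F_0\|\le C\|y_0\|,\qquad\|F_1+F_2\|\le C\|y_*\|,\qquad\sum_j(P_{Y_*})_{jj}\preceq(\mu+1)P_{Q_*}. \tag{8}$$
The last inequality is Lemma A.2 on each private copy.

### B.3 Proof of Lemma 4.3

**Step 1: the excess space.** Choose a space $S'\subseteq B\otimes U$ of dimension $R+k$ that is spanned by rank-one elements and contains every $b_r\otimes c_r$ of $M'$. The ambient dimension allows this because $k\le q/2$. We have $(I-P_{S'})M=(I-P_{S'})(M-M')$, so Lemma 4.1 gives
$$\|(I-P_{S'})P_S\|_F^2\le C\varepsilon^2q.$$

By (4), there is $E'\subseteq S'\cap S^\perp$ of dimension $q/2+k$. Its orthogonal complement $S''$ in $S'$ has dimension $N$. Therefore
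$$\|(I-P_S)P_{S''}\|_F^2=N-\operatorname{tr}(P_SP_{S'})=\|(I-P_{S'})P_S\|_F^2.$$
Choose $E\subseteq\bar Q$ of dimension $q/2+k$ containing $\Pi E'$. Since $\Pi S=0$, we get $\|(I-P_E)\Pi P_{S'}\|_F^2\le C\varepsilon^2q$.

Let $G=\{F:\partial_jF\in S'\text{ for all }j\}$. It contains the lift of every rank-one element of $S'$. The lifts of a basis are independent, so $\dim G\ge R+k$. Also
$$\|(I-\hat P_E)\Psi P_G\|_F^2\le C\varepsilon^2q. \tag{9}$$

**Step 2: removing $J$.** Put $A=P_QP_EP_Q$ and $\tau=\operatorname{tr}(P_{Q_*}P_E)$. Then $\operatorname{tr}A=q/2+k-\tau$.

Let $Z\subseteq Y_0\oplus Y_*$ be the image of $G\cap\mathcal K^\perp$ under $F\mapsto y_0+y_*$. By (8), this map is bounded below on $\mathcal K^\perp$. Hence
$$\dim Z\ge R+k-6w\ge hq/2+\sigma t.$$
Put $\theta=\|(I-\hat P_E)P_Z\|_F^2$. Summing over an orthonormal basis of $Z$ gives
$$\sum\|y_*\|^2=\|\hat P_{Q_*}P_Z\|_F^2\le2\theta+2p\tau.$$
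By (7) and (9), $\theta\le C\varepsilon^2q+2\|J\|^2(2\theta+2p\tau)$. Thus
$$\theta\le\tau+C\varepsilon^2q.$$

**Step 3: rounding to blocks.** Let $\xi_i=\operatorname{tr}(AP_{\{i\}})/s\in[0,1]$. Define
$$X=\{i:\xi_i>1/2\},\qquad\rho=\|P_E-P_X\|_F^2.$$
The projection of $P_E$ onto $\mathcal A$ is $\sum_i\xi_iP_{\{i\}}$, and
$$\mathrm{dist}_F(P_E,\mathcal A)^2=\dim E-s\sum_i\xi_i^2\ge s\sum_i\xi_i(1-\xi_i)\ge\Big\|\sum_i\xi_iP_{\{i\}}-P_X\Big\|_F^2.$$
So $\rho\le2\,\mathrm{dist}_F(P_E,\mathcal A)^2$. The operator $P_E-A$ is orthogonal to all operators on $Q$, and its squared Frobenius norm is at most $2\tau$. Lemma A.1 now gives
$$\rho\le2\Gamma(A)/\kappa+4\tau+2n. \tag{10}$$
The ranks of two orthogonal projectors differ by at most their squared Frobenius distance. This proves the second inequality in (5).

**Step 4: a lower bound from the lifts.** Let $Z'\subseteq Z$ consist of the vectors orthogonal to the $\sigma e(X)$ edge indicators in slot $p$ that lie inside the blocks of $X$. Then
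$$\dim Z'\ge hq/2+\sigma(t-e(X)).$$
Put $Y^\circ=V_1\oplus\dots\oplus V_{p-1}\oplus Y_*$. Write $y\in Z'$ as $y^\circ+y'$, with $y^\circ\in Y^\circ$ and $y'\in V_p$ in slot $p$. Let $y_p$ be the whole $p$th slot of $y$, whose $Q$-component is $y'$.

The vector $y'$ is a combination of disjoint indicators. Each has at most $d$ points, at least one of which lies outside the blocks of $X$. Hence
$$\|y'\|^2\le d\|(I-P_X)y_p\|^2\le2d\|(I-P_E)y_p\|^2+2d\|(P_E-P_X)y_p\|^2.$$
Over an orthonormal basis of $Z'$, this sums to at most $2d(\theta+\rho)$.

Let $T=P_{Y^\circ}\hat P_EP_{Y^\circ}$. For a unit vector $y\in Z'$,
$$\langle y,Ty\rangle=1-\|y'\|^2-\|(I-\hat P_E)y^\circ\|^2\ge1-3\|y'\|^2-2\|(I-\hat P_E)y\|^2.$$
Using $x^2\ge2x-1$ and summing over the basis, we obtain
$$\|T\|_F^2\ge hq/2+\sigma(t-e(X))-12d\rho-16d\theta.$$

**Step 5: an upper bound.** By (8),
$$\|TP_{Y_*}\|_F^2\le\operatorname{tr}(\hat P_EP_{Y_*})\le(\mu+1)\tau.$$
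The contribution of $V_j$, for $j<p$, to $\|T\|_F^2$ is at most
$$\|(P_{V_j}+P_{Q_*})P_EP_{V_j}\|_F^2=\operatorname{tr}(AP_{V_j})-\|(P_Q-P_{V_j})AP_{V_j}\|_F^2.$$
For the two eigenspaces of $\gamma$, the subtracted terms add up to $\frac14\|A-\gamma A\gamma\|_F^2$. With (2), this gives
$$\|T\|_F^2\le h(q/2+k-\tau)-L\Gamma(A)+(\mu+1)\tau.$$

Combining this with Steps 2 and 4 yields
$$L\Gamma(A)+(h-\mu-1-16d)\tau-12d\rho\le\sigma(e(X)-t)+hk+C\varepsilon^2q.$$
By (1), (10) and the choice of $L$, the first two terms add up to at least $14d\rho-28dn$. The first inequality in (5) follows. ∎

For later use, (9) and the definition of $\rho$ also give
$$\|(I-\hat P_X)\Psi P_G\|_F^2\le C(\rho+\varepsilon^2q). \tag{11}$$

## C Complete Proof of the Main Theorem

It suffices to treat $K=3$. For larger $K$, append zero taps. Restricting an approximation to the first three taps increases neither its width, its mass nor its error.

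We may assume that instances exceed any fixed size. Below, $k=\lfloor\delta R\rfloor$, which is at most $q/2$ for small $\delta$.

### C.1 Arbitrary Amplitudes: Parts (b) and (c)

Take $s\ge\Delta$, $\sigma=\lfloor s/\Delta\rfloor$ and $W_{ab}=1/(N_0(a+b))$. This is a Cauchy matrix of norm at most $1$, so all its square submatrices are invertible. If $e^*\ge t$, Lemma 4.2 gives $R_0(M)\le R$.

Conversely, suppose $R_\varepsilon(M)\le(1+\delta)R$, and take $X$ from Lemma 4.3. Deleting a vertex loses at most $\Delta$ edges, so
$$\sigma(e(X)-e^*)\le\max(0,\,s|X|-q/2)\le\rho+k.$$
With (5), this gives $\sigma(t-e^*)\le C(k+\varepsilon^2q+n)$. Therefore
$$\frac{t-e^*}{n\Delta}\le C\Big(\delta+\varepsilon^2+\frac1s\Big). \tag{12}$$

For (b), use Fact 3.3 with $t=\lceil\frac32 2^{-d}m\rceil$. In the unsatisfiable case, the left side of (12) is at least $2^{-d}/(4d)$. This is impossible when $\varepsilon=\delta$ is a sufficiently small constant and $s$ is large. The kernel has size polynomial in the hypergraph. A polynomial-time distinguisher therefore solves SAT in randomized time $2^{O(n_0^\beta)}$.

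For (c), reduce from the NP-complete problem of deciding whether a graph has a clique on half its vertices. Take $d=2$, $\Delta=n$ and $t=\binom{n/2}2$, where we may assume $t\le m$. Choose $s$ polynomial in $n$ with $s\ge n^{3+3/\beta}$. If there is no clique, the left side of (12) is at least $n^{-2}$. For $\delta=\varepsilon=R^{-\beta}$, the right side is $O(n^{-3})$. This is a contradiction for large $n$. ∎

### C.2 Bounded Mass: Part (a)

Take a formula from Fact 3.2 with $n/2$ variables and $t=5n/6$ clauses. The vertices are its $n$ literals. Each clause contributes seven edges, one for each assignment of its variables that satisfies it. Thus $d=3$, $m=7t$, and we may take $\Delta=20$. All constants are now absolute.

Let $\alpha=c_1/\Lambda^2$, where $c_1$ is a small constant chosen below and $\Lambda\ge1$. Put $\delta=\varepsilon^2=c_2\alpha$, with $c_2\le1$ chosen last. Take $s\ge1/\delta$ and $\sigma=\lceil\alpha s\rceil$.

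**Choice of $W$.** Partition the base filters into groups as follows.

- Each literal has $(h-1)s$ base filters in slots $2,\dots,p-1$. Pair those of each variable with those of its negation, pairing slot 2 with slot 2.
- For each clause, form $\sigma$ groups of seven filters from slot $p$, with one filter from each of its edges.

Order each group, and let the $x_a$ be the differences of consecutive filters within groups. There are $(h-1)q/2+6\sigma t=w$ of them. The matrix $W$ is the incidence matrix of a union of paths, so $\|W\|\le2$.

**Satisfiable formulas.** Let $X$ be the true literals of a satisfying assignment. It contains one edge per clause, and every group has exactly one covered filter. Each other filter in the group is obtained from that one by adding or subtracting at most six of the $x_a$.

So Lemma 4.2 applies. Each rank-one element in its proof has norm $O(1)$ and is used in $O(1)$ filters, with coefficients $O(1)$. All amplitudes are therefore at most an absolute constant $\Lambda_0\ge1$.

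**Formulas that are far from satisfiable.** Suppose $M'$ has width at most $(1+\delta)R$, mass at most $\Lambda R$ and relative error at most $\varepsilon$. Take $X,\rho,G$ from the proof of Lemma 4.3. Since $\sigma e(X)\le\sigma m\le C\alpha q$, (5) gives
$$\rho\le C\alpha q,\qquad|X|\le n/2+C\alpha n. \tag{13}$$
Call a variable *missed* if neither of its literals is in $X$. Let $n_1$ be the number of missed variables. We show that $n_1$ is small.

The missed variables have $sn_1$ pairs $\{\psi_{2,f},\psi_{2,f'}\}$. For each pair, take the functional on $B_0\otimes U$ given by the inner product with $(e_{2,f}+e_{2,f'})\otimes g_2/\|g_2\|^2$. Together these form a bounded map $\zeta$ to $\mathbb R^{sn_1}$ that kills every $x_a$. Extend $\zeta$ by the rule in B.2. The matrix $\zeta M$ contains an identity submatrix of order $sn_1$.

We claim that, for all $F$ and $j$,
$$\|\zeta\partial_jF\|\le C\|(I-\hat P_X)\Psi F\|. \tag{14}$$
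The map $\zeta\partial_j$ kills $\mathcal K$. On $F_0$, it reads only coordinates of slot 2 outside the blocks of $X$. By (8), the left side of (14) is therefore at most
$$C\big(\|(I-\hat P_X)y_0\|+\|y_*\|\big).$$
By (7),
$$(I-\hat P_X)\Psi F=(I-\hat P_X)y_0+y_*+(I-\hat P_X)Jy_*.$$
The first two terms are orthogonal, and the third has norm at most $\|y_*\|/2$. This proves (14).

By (11), (13) and (14), $\|\zeta\partial_jP_G\|_F^2\le C\alpha q$. For any $\nu>0$, split the singular values at $\nu$. This writes $\zeta\partial_jP_G$ as a map of rank at most $C\alpha q/\nu^2$ plus a map of norm at most $\nu$.

Now we use the mass bound. For every unit $v\in U$, some $j$ has $|\varphi_j(v)|\ge c$. Assign each component of $M'$ to such an index $j(r)$ for $v=c_r$, and put
$$H_j=\sum_{r:\,j(r)=j}\frac{\lambda_r}{\varphi_j(c_r)}\big(b_r\otimes c_r^{\otimes(D+1)}\big)a_r^\top.$$
The columns of $H_j$ lie in $G$. Moreover, $M'=\sum_j\partial_jH_j$ and $\sum_j\|H_j\|_*\le C\Lambda q$.

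Thus $\zeta M'$ is a matrix of rank at most $C\alpha q/\nu^2$ plus a matrix of nuclear norm at most $C\nu\Lambda q$. Also
$$\|\zeta(M-M')\|_*\le C\sqrt N\,\|M-M'\|_F\le C\varepsilon q.$$
The identity of order $b$ has nuclear distance at least $b-r$ from every matrix of rank $r$. Applying this to the identity submatrix of $\zeta M$ gives
$$sn_1\le Cq\,(\alpha/\nu^2+\nu\Lambda+\varepsilon).$$
Taking $\nu=(\alpha/\Lambda)^{1/3}$ yields $n_1\le C(\alpha\Lambda^2)^{1/3}n=Cc_1^{1/3}n$.

The number of variables with both literals in $X$ is $|X|-n/2+n_1$. By (13), this is also at most $Cc_1^{1/3}n$. Delete one literal of each such variable. What remains is a consistent partial assignment, which contains at most $(1-\gamma_0)t$ edges. Each deletion loses at most $20$ edges. For a sufficiently small absolute $c_1$, it follows that
$$e(X)\le(1-\gamma_0/2)\,t.$$
Substitute this into (5), and use $\sigma t\ge5\alpha q/6$ and $n\le\delta q$:
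$$0\le2\rho\le-\tfrac5{12}\gamma_0\alpha q+Cc_2\alpha q.$$
For a sufficiently small absolute $c_2$, this is a contradiction. Part (a) follows with $c_0=c_1c_2$. ∎
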